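# What an Extra Latent Class Fits: A Sharp Threshold for Joint-Likelihood Model Selection with Binary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class models are a standard tool for finding subgroups in survey and test data. With many subjects (large $N$) and many items (large $J$), class memberships can be estimated by joint maximum likelihood, and the number of classes is then chosen by a generalized information criterion (GIC). This choice depends on fits with too many classes, which the consistency theory does not describe. We determine the likelihood of these fits to first order. One superfluous class gains between $(\log 2)^2$ and $\log 2$ per member of the class it divides, and both constants are sharp. If that class has an item with response probability in $[1/3,2/3]$, the division follows the answer to a single item. If all its items are sufficiently unbalanced, it follows a conjunction of answers. We deduce an exact threshold for consistency of the GIC. With the BIC penalty, the criterion overfits once the largest class has more than about $1.04\,J\log N$ members, however well the classes are separated.

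## 1 Introduction

Latent class models (LCMs) explain the dependence among categorical responses by an unobserved class label (Goodman, 1974). For large assessments, Zeng, Gu and Xu (2023) treated the labels as fixed parameters. They proved that the joint maximum likelihood estimator (MLE) clusters consistently as $N,J\to\infty$, and they proposed a GIC based on the joint likelihood for choosing the number of classes. Lyu and Gu (2025) later obtained optimal clustering rates by likelihood refinement. These clustering guarantees concern the correct number of classes. Model selection also requires fitting too many, which raises two questions.

The first question is what a superfluous class looks like. In fixed dimension, the joint MLE converges to the solution of a population partitioning problem (Bryant and Williamson, 1978), and for discrete data its objective is a sum of mutual informations (Celeux and Govaert, 1991). These results do not identify the best partition. By analogy with $k$-means, one might expect a homogeneous class to be cut at the median of a score spread over many items. We show that such a cut is far from optimal.

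The second question is when the GIC prefers the superfluous class. Sufficient penalty orders are known for overspecified panel models (Liu et al., 2020) and block models (Wang and Bickel, 2017), and Qing (2026) selects the number of latent classes by goodness-of-fit tests. To our knowledge, no necessary and sufficient penalty has been found for the joint likelihood of an LCM.

In this paper we reduce both questions to an extremal problem for independent binary variables. We bound its value sharply and find its exact solutions in two regimes. We then derive the selection threshold, which holds in all regimes.

Section 2 sets up the model and the extremal problem, and Section 3 studies that problem. Section 4 gives the results on the joint MLE and the GIC. Section 5 contains a numerical illustration and Section 6 a discussion. The proofs are in the appendices.

## 2 Overfitted Latent Class Models with Binary Responses

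### 2.1 The Joint Likelihood and the GIC

For $\theta\in[0,1]^J$, let $P_\theta$ be the law of independent Bernoulli variables with means $\theta_j$. The subjects form $L$ classes $C_1,\dots,C_L$ of sizes $n_1,\dots,n_L$. Their response vectors are independent, with $\mathbf R_i\sim P_{\boldsymbol\theta_l}$ for $i\in C_l$ and $\boldsymbol\theta_l\in(0,1)^J$. The maximized joint log-likelihood with $K$ classes is
$$\ell_K=\max_{\mathbf z\in[K]^N}\ \max_{u_1,\dots,u_K\in[0,1]^J}\ \sum_{i=1}^N\log P_{u_{z_i}}(\mathbf R_i).$$
The fixed-effect criterion of Zeng et al. (2023) is
$$\mathrm{GIC}(K)=-2\ell_K+a_N(JK+N),$$
with $a_N=\log N$ (BIC) or $a_N=\log N\log\log N$. Each additional class therefore costs $Ja_N$.

### 2.2 The Gain from Splitting One Class

We write $H$ for entropy, $I$ for mutual information and $D$ for Kullback–Leibler divergence. A number in $[0,1]$ is identified with a Bernoulli law, and $D_J(u\|v)=\sum_jD(u_j\|v_j)$. For $X\sim P_\theta$ and $f:\{0,1\}^J\to[k]$, define
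$$G(f)=\sum_{j=1}^J I(f(X);X_j),\qquad \Gamma_k(\theta)=\max_fG(f),\qquad \Gamma^*=\max\{\Gamma_2,\Gamma_3/2\}.$$
Let $\theta^f_i=E[X\mid f=i]$. For any vectors $u_1,\dots,u_k$, direct calculation gives
$$E\log\frac{P_{u_{f(X)}}(X)}{P_\theta(X)}=G(f)-\sum_iP(f=i)\,D_J(\theta_i^f\|u_i).\tag{1}$$
Thus $\Gamma_k=\max_{u_1,\dots,u_k}E\max_i\log(P_{u_i}/P_\theta)$ is the gain per subject from fitting $k$ classes to one.

Subadditivity of entropy gives two standard facts (see Impagliazzo et al., 2012). First, $D_J(\theta^f_i\|\theta)\le-\log P(f=i)$. Second, $\sum_{j\in T}I(f;X_j)\le I(f;X_T)$ for every set $T$ of items. In particular, $\Gamma_k\le\log k$.

## 3 The Best Split of a Homogeneous Class

Let $p_j=\min(\theta_j,1-\theta_j)$ and $p^*=\max_jp_j$. We call $\theta$ *nondegenerate* if no response pattern has probability above $1/2$.

The *conjunctive split* on a set $S$ of items separates the subjects who give the more likely answer to every item in $S$ from all others. With $a_S=1-\prod_{j\in S}(1-p_j)$, its gain is
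$$G_S=\sum_{j\in S}\{H(p_j)-a_SH(p_j/a_S)\}.$$

**Theorem 1.** *For every $J$ and every nondegenerate $\theta$,*
$$(\log2)^2<\max_SG_S\le\Gamma_2\le\Gamma^*\le\min\{\log2,\ (\log2)^2+p^*\}.$$
*Moreover, $\Gamma_k\le(k-1)\Gamma^*$ for all $k$.*

The upper constant is attained when $p^*=1/2$, and the lower one is approached as $p^*\to0$. The next theorem gives the exact maximizers, for every $J$.

**Theorem 2.** *(a) If $p^*\ge1/3$, then $\Gamma_2=\Gamma^*=H(p^*)$. The best two-class splits are exactly the splits by one item with $p_j=p^*$.*

*(b) There is an absolute constant $p_0>0$ with the following property. If $\theta$ is nondegenerate and $p^*\le p_0$, then every best two-class split is conjunctive, and $\Gamma_2=\Gamma^*=\max_SG_S$.*

Part (a) needs some lower bound on $p^*$. When all $p_j=0.2$, conjunctions of one, two, three and four items gain $0.500$, $0.506$, $0.510$ and $0.490$.

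The objective $G$ also appears in information theory. For unbiased bits, Courtade and Kumar (2014) and Javanmard and Woodruff (2026) show that one coordinate is optimal even under noise. Without noise, that case is just the bound $G\le\log2$. For biased bits the entropy bound does not settle the problem, because many items together can produce a better balanced split than any one of them.

He et al. (2021) improve $G\le H(f)$ by a quadratic term. Laarhoven (2014) evaluates particular symmetric rules in group testing and fingerprinting, obtaining the limits $(\log2)^2\approx0.480$ for conjunctions and $1/\pi\approx0.318$ for majority. Theorem 2 optimizes over all rules, with unequal item parameters held fixed.

## 4 Selection Consistency of the GIC

We let $N\to\infty$ and allow $J$ and the item parameters to depend on $N$. Define
$$h^2(u,v)=\sum_j\left\{(\sqrt{u_j}-\sqrt{v_j})^2+(\sqrt{1-u_j}-\sqrt{1-v_j})^2\right\}.$$
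Then $h$ is a metric, and $\|u-v\|^2\le h^2(u,v)\le D_J(u\|v)$.

**Assumption 1.** *$L$ is fixed, every $\boldsymbol\theta_l$ is nondegenerate, and $n_l\ge\tau N$ for a constant $\tau>0$.*

**Assumption 2.** *If $L\ge2$, then $\Delta=\min_{l\ne m}h^2(\boldsymbol\theta_l,\boldsymbol\theta_m)\to\infty$.*

Assumption 2 holds whenever the clustering error bound of Zeng et al. (2023) tends to zero. The item parameters may be arbitrarily close to $0$ or $1$.

**Theorem 3.** *Under Assumptions 1 and 2, if $J/N\to0$, then for every fixed $K\ge L$,*
$$\ell_K-\ell_L=\max_{\substack{k_1+\dots+k_L=K\\ k_l\ge1}}\ \sum_{l=1}^Ln_l\,\Gamma_{k_l}(\boldsymbol\theta_l)+o_P(N).$$

The estimated partition also inherits the structure found in Section 3.

**Theorem 4.** *In the setting of Theorem 3, suppose that each class satisfies either $p^*\ge1/3$ or $p^*\to0$. Apart from $o_P(N)$ subjects, the joint MLE with $L+1$ classes keeps $L-1$ true classes intact and divides the remaining one conjunctively. The divided class maximizes $n_l\Gamma_2(\boldsymbol\theta_l)$ up to $o_P(N)$. If it has $p^*\ge1/3$, the division uses a single item.*

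Let $\hat L$ minimize the GIC over $\{1,\dots,K_{\max}\}$, where $K_{\max}\ge L+2$ is fixed. Put
$$\Pi_N=2\max_l\,n_l\,\Gamma^*(\boldsymbol\theta_l).$$

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $a_N\to\infty$, and, if $L\ge2$, $Ja_N=o(N\Delta)$.*

*(a) If $\liminf Ja_N/\Pi_N>1$, then $P(\hat L=L)\to1$.*

*(b) If $\limsup Ja_N/\Pi_N<1$, then $P(\hat L>L)\to1$.*

The condition $Ja_N=o(N\Delta)$ serves only to prevent underfitting. If every class has an item with response probability in $[1/3,2/3]$, the threshold is explicit:
$$\Pi_N=2\max_{l,j}\,n_lH(\theta_{j,l}).$$
In general, Theorem 1 places the critical size of the largest class between $0.72\,Ja_N$ and $1.05\,Ja_N$. It also gives a correction.

**Corollary 1.** *Under the assumptions of Theorem 5, minimizing $\mathrm{GIC}(K)+2cNK$ is consistent for every $c>\log2$, on both sides of the threshold. No $c<\log2$ has this property for all item parameters.*

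## 5 Numerical Illustration

Splitting a fitted class of size $n$ by an item with sample mean $\hat\theta$ raises twice the log-likelihood by at least $2nH(\hat\theta)$. Some fitted class has $n\ge N/L$. The table evaluates this bound for $J=100$ and $L=5$, one of the designs of Zeng et al. (2023). Their two sets of item parameters have $p^*=0.2$ and $p^*=0.4$.

| $N$ | $2(N/L)H(0.2)$ | $2(N/L)H(0.4)$ | $J\log N$ | $J\log N\log\log N$ |
|---|---|---|---|---|
| 1,000 | 200 | 269 | 691 | 1,335 |
| 10,000 | 2,002 | 2,692 | 921 | 2,045 |
| 20,000 | 4,003 | 5,384 | 990 | 2,271 |

At $N=20{,}000$, both criteria prefer six classes to five if the likelihood is maximized exactly. Zeng et al. report perfect selection in this design, and they note that their algorithm may stop at local optima when the number of classes is wrong. The table indicates that these local optima account for the success of the fixed-effect criterion there.

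## 6 Discussion

A superfluous class gains likelihood in proportion to the number of subjects, while the GIC charges for it in proportion to the number of items. Collecting more subjects can therefore make the criterion fail. Theorem 4 suggests a diagnostic: two fitted classes that agree on all items but one, where their estimates are near $0$ and $1$, are what overfitting produces. Our results do not concern the random-effect GIC, which uses the marginal likelihood.

One case remains open. Our proof does not give a value for $p_0$, and we have not identified the best split when $p_0<p^*<1/3$. We conjecture that it is conjunctive there too. Theorems 1, 3 and 5 hold in that range with the constant in variational form.

## Appendix 1: Proof of Theorem 1

**Outline of proof idea.** Steps 1 and 2 prove pointwise inequalities. Step 3 uses them to bound an auxiliary functional $F$ along a martingale, in the manner of stochastic proofs of isoperimetric inequalities (Barthe and Maurey, 2000). Step 4 compares $F$ with $G$, and Step 5 constructs a good conjunction.

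Recode the items so that $P(X_j=1)=p_j$, and put $\lambda_j=-\log(1-p_j)$. Regard $f$ as taking values in a probability simplex, and define
$$a=Ef,\qquad b_j=E[f\mid X_j=1],\qquad F=\sum_j\lambda_jD(b_j\|a),\qquad I_j=I(f;X_j).$$
Let $\kappa(x)=x-\log(1+x)$ and $x(b,c)=\sum_ib_ic_i/a_i-1$.

For two classes, $a,b,c$ are scalars. We then write $\bar a=1-a$, $\alpha=-\log a$, $\beta=-\log\bar a$ and $\Phi(a)=\alpha\beta$, with $\Phi(0)=\Phi(1)=0$. In this case $x(b,c)=(b-a)(c-a)/(a\bar a)$.

**Step 1.** Let $x=x(b,c)$. For every probability vector $d$, the log-sum inequality gives
$$D(d\|b)-\sum_id_i\log(c_i/a_i)+x\ \ge\ \kappa(x).\tag{2}$$
The left side is the first-order Taylor remainder of $(b,d)\mapsto D(d\|b)$ at $(a,c)$.

Put $e_b=((b_i-a_i)/\sqrt{a_i})_i$, so that $x=\langle e_b,e_c\rangle$. We claim that
$$\kappa(x)\ge\tfrac12\cos^2\angle(e_b,e_c)\,D(b\|a)D(c\|a).\tag{3}$$
Let $y=|e_b||e_c|$. Since $\kappa(x)/x^2=\int_0^1s(1+sx)^{-1}ds$ is decreasing, $\kappa(x)\ge(x/y)^2\kappa(y)$. Next,
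$$2\kappa(y)\ge\log^2(1+y)\ge\log(1+|e_b|^2)\log(1+|e_c|^2).$$
The first inequality is $e^t-1-t\ge t^2/2$, and the second is the log-concavity of $t\mapsto\log(1+e^t)$. Finally, $D(b\|a)\le\log(1+|e_b|^2)$ by Jensen's inequality, which proves (3).

**Step 2.** For two classes, define
$$V(b)=D(b\|a)+\Phi(b)-\Phi(a)-\Phi'(a)(b-a),\qquad \omega(t)=\frac{-\log(1-t)-t}{t^2}=\int_0^1\frac{s\,ds}{1-st}.$$
Then $V''(b)=\omega(b)+\omega(1-b)$, which is convex and lies between $1$ and $1/\{2b(1-b)\}$. Hence $\Phi$ is strictly concave, with maximum $\Phi(1/2)=(\log2)^2$.

**Lemma 1.** *For $b,c\in[0,1]$, we have $\Phi(a)\,\kappa(x(b,c))\ge V(b)D(c\|a)$. After division by $(b-a)^2(c-a)^2$ and extension by continuity, the inequality is strict for $0<c<1$.*

*Proof.* First let $\varphi(b)=\beta\kappa(b/a-1)-V(b)$. Since $V(1)=\beta(\bar a/a-\alpha)$, we have $\varphi(a)=\varphi'(a)=\varphi(1)=0$. Also,
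$$b^2\varphi''(b)=\beta+\log(1-b)+b-\int_0^1\frac{sb^2\,ds}{1-s+sb}$$
is decreasing and is at least $a/2$ at $b=a$. So $\varphi$ is convex up to a point beyond $a$ and concave afterwards, and therefore $\varphi\ge0$. This is the case $c=1$. The case $c=0$ is symmetric.

The function $v(b)=V(b)/(b-a)^2=\int_0^1(1-s)V''(a+s(b-a))\,ds$ is convex. The inequality $v(b)<\Phi(a)/(a\bar a)$ reduces to $\bar a<\alpha$ at $b=1$ and to $a<\beta$ at $b=0$. Hence it holds for all $b$.

Now fix $b$, and put $\psi(c)=\Phi(a)\kappa(x)/(b-a)^2-v(b)D(c\|a)$. The second derivative $\psi''(c)$ has the sign of
$$\Phi(a)c(1-c)-v(b)(a\bar a)^2(1+x)^2.$$
This is a concave quadratic in $c$ that is positive at $c=a$. Thus $\psi$ is strictly convex on an interval around $a$ and concave on each side of that interval. Since $\psi(a)=\psi'(a)=0$ and $\psi(0),\psi(1)\in[0,\infty]$, we get $\psi>0$ on $(0,1)\setminus\{a\}$. Together with $\psi''(a)>0$, this proves the lemma. ∎

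**Step 3.** We next bound $F$.

**Lemma 2.** *For two classes, $F\le\Phi(a)$. For three classes, $F\le4(1-3^{-1/4})$.*

*Proof.* By continuity, we may assume that $f$ takes values in the open simplex. Realize $X_j$ as the indicator that a Poisson process of rate $\lambda_j$ jumps during $[0,1]$, with independent processes for different items. Let $M_t$ be the conditional mean of $f$ at time $t$. Let $B_{j,t}$ and $B_{jm,t}$ be the same conditional mean with the indicated coordinates set to $1$.

These are martingales, and at rate $\lambda_m$ the pair $(M,B_j)$ jumps to $(B_m,B_{jm})$. By Dynkin's formula, the drift of a smooth function of them is the rate-weighted sum of its Taylor remainders at the jumps. By (2), the process $F_t=\sum_j\lambda_jD(B_{j,t}\|M_t)$ has drift at least
$$A_t=\sum_{j,m}\lambda_j\lambda_m\,\kappa(x(B_{m,t},B_{j,t})),$$
where $M_t$ plays the role of $a$.

For two classes, let $\nu_t=\sum_m\lambda_mV(B_{m,t})/\Phi(M_t)$, which is bounded. Lemma 1 gives $A_t\ge\nu_tF_t$, and $\Phi(M_t)$ has drift $\nu_t\Phi(M_t)-F_t$. So $Z_t=(1-t)F_t-\Phi(M_t)$ has drift at least $\nu_tZ_t$. It follows that $Z_t\exp(-\int_0^t\nu_s\,ds)$ is a submartingale. Since $Z_1\le0$, we obtain $Z_0\le0$.

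For three classes, the vectors $e_{B_{j,t}}$ lie in a plane. Let $\Sigma$ be the sum of the orthogonal projections onto their directions, with weights $\lambda_jD(B_{j,t}\|M_t)$. By (3),
$$A_t\ge\tfrac12\operatorname{tr}\Sigma^2\ge\tfrac14(\operatorname{tr}\Sigma)^2=\tfrac14F_t^2.$$
Hence $u(t)=EF_t$ satisfies $u'\ge u^2/4$. The entropy $H(M_t)$ has drift $-F_t$, so
$$\log3\ge\int_0^1u(t)\,dt\ge-4\log(1-F/4).\qquad∎$$

**Step 4.** Fix $a$ and $b$. An item with rate $s$ and conditional mean $b$ carries information
$$\iota(s)=(1-e^{-s})D(b\|a)+e^{-s}D(b'\|a),\qquad b'=b+e^s(a-b).\tag{4}$$
Since $D(b'\|a)\le|e_{b'}|^2$,
$$I_j\le\lambda_jD(b_j\|a)+p^*\frac{p_j}{1-p_j}|e_{b_j}|^2.$$
Bessel's inequality, applied to each class indicator and the standardized $X_j$, gives $\sum_j\frac{p_j}{1-p_j}|e_{b_j}|^2\le k-1$. Therefore
$$G\le F+(k-1)p^*.\tag{5}$$
By Lemma 2, $\Gamma_2\le(\log2)^2+p^*$ and
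$$\Gamma_3/2\le0.48033+p^*,\qquad\text{while}\quad(\log2)^2>0.48045.\tag{6}$$
Together with $\Gamma_k\le\log k$, this proves the upper bounds on $\Gamma^*$.

For two classes and $b\ne a$, differentiation of (4) gives
$$\iota'(s)=e^{-s}D(b\|b')=|b-a|\,\frac{D(b\|b')}{|b-b'|}.$$
This increases with $s$, by convexity of $D(b\|\cdot)$. So $\iota$ is convex as long as $b'\in[0,1]$. In particular, $I_j\ge\lambda_jD(b_j\|a)$.

**Step 5.** If $p^*\ge1/5$, one item gains more than $1/2$. Otherwise all $\lambda_j<0.224$. Order the $\lambda_j$ decreasingly. By nondegeneracy, their partial sums first reach $\log2$ at some index $m$. For $S=[m]$ or $S=[m-1]$, the sum $\Lambda=\sum_{j\in S}\lambda_j$ is within $\lambda_m/2$ of $\log2$, so $\Lambda\in[0.58,0.81]$.

For $f=\max_{j\in S}X_j$, we have $\bar a=e^{-\Lambda}$ and $b_j=1$ on $S$. Thus
$$\iota'(s)=\sum_{n\ge1}\bar a^ne^{(n-1)s}/n\ge\alpha+\bar a^2s/2,$$
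and so
$$G_S\ge\alpha\Lambda+\Lambda e^{-2\Lambda}\lambda_m/4\ge\alpha\Lambda+0.04\lambda_m.$$
The function $\alpha\Lambda=\Phi(1-e^{-\Lambda})$ peaks at $\Lambda=\log2$. Its second derivative is $(\bar a/a)(\Lambda/a-2)\ge-1.3$ on this range. Hence $\alpha\Lambda\ge(\log2)^2-0.163\lambda_m^2$, and $G_S>(\log2)^2$.

Finally, for $k\ge4$, we have $\Gamma_k\le\log k<(k-1)(\log2)^2<(k-1)\Gamma^*$. ∎

## Appendix 2: Proof of Theorem 2

Write $f_S=\max_{j\in S}X_j$. Steps 1 and 2 prove part (a), and Steps 3 and 4 prove part (b). Steps 2 and 3 also establish the following stability statement.

**Lemma 3.** *Consider a sequence of nondegenerate vectors with $p^*\ge1/3$ or with $p^*\to0$, and two-class splits with $G(f)\ge\Gamma_2-o(1)$. After possibly replacing $f$ by $1-f$, there are sets $S$ such that*
$$P(f\ne f_S)\to0,\qquad\sum_{j\in S}P(X_j=1,f=0)\to0,$$
*and $\sum_{j\in S}p_j$ stays bounded away from $0$ and $\infty$. If $p^*\ge1/3$, then $|S|=1$.*

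**Step 1.** Let $p=p^*\ge1/3$, $\lambda=-\log(1-p)$ and $\rho=p/(1-p)$. We may assume $a\le1/2$. If $a\le p$, then $G\le H(a)\le H(p)$. So suppose $a>p$.

Define
$$d(c)=\frac{D(c\|a)}{(c-a)^2}=\int_0^1\frac{(1-s)\,ds}{c_s(1-c_s)},\qquad c_s=a+s(c-a).$$
This function decreases on $[0,a]$, and $d(a+y)\le d(a-y)$ for $0\le y\le a$. We claim that, for every $b\in[0,1]$,
$$d(a-\rho(b-a))\le\mu\,d(b),\qquad\mu=\frac{\bar a^2\beta}{a^2\alpha}.\tag{7}$$

For $b\ge a$, put $b^*=a(1-b)/\bar a$ and $\varphi(b)=(\beta/\alpha)D(b\|a)-D(b^*\|a)$. Then $\varphi(a)=\varphi'(a)=\varphi(1)=0$, and
$$b(1-b)\varphi''(b)=\frac\beta\alpha-\frac{ab}{\bar a-a+ab}$$
is nonincreasing. Hence $\varphi\ge0$ on $[a,1]$, which says that $d(b^*)\le\mu d(b)$. Since $\rho\le a/\bar a$, this proves (7) for $b\ge a$. Taking $b=a$ shows that $\mu\ge1$. For $b<a$, the two properties of $d$ then give (7).

By convexity of $\iota$, followed by (4) and (7),
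$$I_j\le\frac{\lambda_j}{\lambda}\,\iota(\lambda)\le\frac p\lambda(1+\rho\mu)\,\lambda_jD(b_j\|a).$$
Here $b'$ stays in $[0,1]$ because $p<a\le1/2$. Summing over $j$ and applying Lemma 2,
$$G\le\Omega(a):=\frac p\lambda\left\{\Phi(a)+\rho\,(\bar a\beta/a)^2\right\}.$$
We have $\Omega(p)=H(p)$ and
$$\Omega'(a)=\frac p\lambda\left\{\Phi'(a)-2\rho\,(\bar a\beta/a)\,\omega(a)\right\}.$$
On $[1/3,1/2]$, we have $\Phi'(a)\le\Phi'(1/3)<0.432$, $\bar a\beta/a\ge\log2$ and $\omega(a)\ge\omega(1/3)>0.649$. Also $2\rho\ge1$ and $p/\lambda>0.72$. Therefore
$$G\le H(p)-0.01(a-p).\tag{8}$$
So $\Gamma_2=H(p)$. Since $H(1/3)>(\log3)/2$, also $\Gamma^*=H(p)$.

**Step 2.** Suppose $G\ge H(p)-o(1)$. By (8), $H(a)-G\to0$. For a set $T$ of items, apply (2) and (3) with $d=f$, $b=E[f\mid X_T]$ and $c=E[f\mid X_{T^c}]$. Independence gives $Ex=0$, so taking expectations yields
$$\tfrac12I(f;X_T)\,I(f;X_{T^c})\le H(a)-I(f;X_T)-I(f;X_{T^c})\le H(a)-G.$$
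This is a version of the inequality of He et al. (2021).

If all $I_j\le G/3$, some $T$ makes both factors on the left at least $G/3$, which is impossible. So some $I_j>G/3$. Taking $T=\{j\}$ gives $G-I_j\to0$, and hence $H(f\mid X_j)\to0$. As $H(a)$ is bounded away from zero, $f$ agrees with $X_j$ or with $1-X_j$ with probability tending to one. This proves Lemma 3 for $p^*\ge1/3$. For an exact maximizer all the error terms vanish, which proves part (a).

**Step 3.** Now let $p^*\to0$ and $G\ge\Gamma_2-o(1)$. Theorem 1, Lemma 2 and (5) give $a\to1/2$ and $\Phi(a)-F\to0$.

For a set $T$, let $B=E[f\mid X_T]$ and $F_T=\sum_{j\in T}\lambda_jD(b_j\|a)$. For $j\notin T$, let $B_j=E[f\mid X_T,X_j=1]$. By (2), and by Lemma 2 applied conditionally on $X_T$,
$$\sum_{j\notin T}\lambda_j\{D(b_j\|a)+E\kappa(x(B,b_j))\}\le\sum_{j\notin T}\lambda_jED(B_j\|B)\le E\Phi(B).$$
Here $E\Phi(B)=\Phi(a)-I(f;X_T)+EV(B)$ and $I(f;X_T)\ge F_T$. Therefore
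$$\sum_{j\notin T}\lambda_jE\kappa(x(B,b_j))\le EV(B)+o(1).\tag{9}$$

Fix $\epsilon>0$, and let $F^\epsilon$ be the part of $F$ from items with $b_j\in[\epsilon,1-\epsilon]$. By compactness, Lemma 1 holds with an extra factor $1+\sigma$ on the right when $c\in[\epsilon,1-\epsilon]$ and $a$ is near $1/2$, for some $\sigma=\sigma(\epsilon)>0$.

The terms of $F$ tend to zero uniformly, so we can choose $T$ with $F_T\to t$ for any small $t>0$. Since $V(b)\ge(b-a)^2/2\ge a\bar aD(b\|a)/2$, the quantity $EV(B)$ stays bounded away from zero. Then (9) gives
$$F-F_T+\sigma(F^\epsilon-F_T)\le\Phi(a)+o(1).$$
As $t$ is arbitrary, $F^\epsilon\to0$.

Let $\epsilon\to0$ slowly, and put $S=\{j:b_j>1-\epsilon\}$ and $S'=\{j:b_j<\epsilon\}$. Since $F\to(\log2)^2$, we have $\sum_{S\cup S'}\lambda_j\to\log2$. Consequently both $\sum_SP(X_j=1,f=0)$ and $\sum_{S'}P(X_j=1,f=1)$ tend to zero.

It follows that $P(f_S=f_{S'}=1)\to0$. By independence, one of the two sets has total rate tending to zero. After complementing $f$ if necessary, $\sum_S\lambda_j\to\log2$. Thus $Ef_S\to1/2$ and $P(f\ne f_S)\to0$, which completes the proof of Lemma 3.

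**Step 4.** Suppose that part (b) fails. By (6), there is then a sequence of nonconjunctive maximizers $f$ with $p^*\to0$. Take $S$ from Step 3.

Put $Y_i=P_{\theta_i^f}/P_\theta$ for $i=0,1$. By (1), the pair $(\theta_0^f,\theta_1^f)$ maximizes $E\log\max(Y_0,Y_1)$, and $f$ selects the larger $Y_i$ whenever they differ. When $X_j=1$, item $j$ contributes the factors $s_j=(1-b_j)/\bar a$ to $Y_0$ and $r_j=b_j/a$ to $Y_1$. When $X_j=0$, it contributes
$$s_j^0=\frac{1-p_js_j}{1-p_j},\qquad r_j^0=\frac{1-p_jr_j}{1-p_j}.$$

We have $\sum_{j\notin S}I_j\le G-F_S\to0$. By Pinsker's inequality, the products of the factors outside $S$ tend to $1$ in probability. On $S$, we have $(s_j,r_j)\to(0,2)$ uniformly. Hence
$$(Y_0,Y_1)\Rightarrow\left(2\cdot\mathbf 1\{\xi=0\},\ 2^{\xi-1}\right),\qquad\xi\sim\mathrm{Poisson}(\log2).$$
The same limit holds for the products $(Y_0',Y_1')$ with any one item $j$ omitted.

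Take any sequence of items $j$, and a subsequence along which $r_j\to r$ and $s_j\to s=2-r$. Resetting both fitted parameters of item $j$ to $p_j$ cannot increase the objective, so
$$0\le E\log\frac{\max(s_jY_0',r_jY_1')}{\max(Y_0',Y_1')}+\frac{1-p_j}{p_j}\,E\log\frac{\max(s_j^0Y_0',r_j^0Y_1')}{\max(Y_0',Y_1')}.$$
By bounded convergence, the second term tends to $\{(1-s)+(1-r)\}/2=0$. The first integrand is bounded above, so the first term has upper limit at most $\frac12\log\max(s,r/4)+\frac12\log r$. Thus $\max\{r(2-r),r^2/4\}\ge1$, which forces $r\in\{1,2\}$.

Enlarge $S$ to $\{j:r_j>3/2\}$. Then $r_j\to2$ uniformly on $S$ and $r_j\to1$ uniformly off $S$. We still have $\sum_Sp_j\to\log2$, because $F_S\le\Phi(a)$.

Write $\log(Y_1/Y_0)=W_S+W$, where $W$ collects the items outside $S$. The term $W_S$ tends to $-\log4$ on $\{f_S=0\}$, and uniformly to $+\infty$ on $\{f_S=1\}$. Let $\zeta=\sum_{j\notin S}p_j(b_j-a)^2$, which tends to zero. The summands of $W$ are independent and uniformly $o(1)$, with means and second moments $O(p_j(b_j-a)^2)$. Hence, eventually,
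$$P(f\ne f_S)\le P(|W|\ge1)\le EW^4\le o(1)\,\zeta.$$
On the other hand, Bessel's inequality for $f-f_S$ and the standardized items outside $S$ gives $\zeta\le P(f\ne f_S)$. So $f=f_S$ eventually, a contradiction. ∎

## Appendix 3: Proofs of Theorems 3–5 and Corollary 1

**Outline of proof idea.** Steps 1 and 2 show that a fitted class cannot mix true classes. Steps 3 and 4 prove Theorem 3 by a uniform law of large numbers. This law must hold for all $J=o(N)$, since a loss of a factor $\log N$ would exclude the BIC threshold. Steps 5 and 6 derive the remaining results.

Constants may depend on $K$, $L$ and $\tau$. Let $\hat\theta_A$ be the mean response in a set $A$ of subjects, and let $\ell^0$ be the log-likelihood at the truth.

**Step 1.** For the mean $\hat\theta$ of $m$ independent Bernoulli($\theta$) variables, the Chernoff bound gives $P(mD(\hat\theta\|\theta)\ge t)\le2e^{-t}$. Hence $Ee^{mD(\hat\theta\|\theta)/2}\le3$. By Markov's inequality and a union bound, with probability at least $1-1/N$,
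$$|A|\,D_J(\hat\theta_A\|\boldsymbol\theta_l)\le2n_lH(|A|/n_l)+3J+4\log N\tag{10}$$
for all $l$ and all nonempty $A\subseteq C_l$. We work on this event.

**Step 2.** A partition $A_1,\dots,A_K$ has cells $A_{kl}=A_k\cap C_l$. Its profile log-likelihood equals $\ell^0+U_1-U_2$, where
$$U_1=\sum_{k,l}|A_{kl}|\,D_J(\hat\theta_{A_{kl}}\|\boldsymbol\theta_l),\qquad U_2=\sum_{k,l}|A_{kl}|\,D_J(\hat\theta_{A_{kl}}\|\hat\theta_{A_k}).$$
By (10), $U_1\le C(N+J)$.

Call a cell *large* if it has at least $\epsilon N$ members. If some $A_k$ contains two large cells, the triangle inequality for $h$ gives $U_1+U_2\ge\epsilon N\Delta/4$. In that case,
$$U_1-U_2\le2C(N+J)-\epsilon N\Delta/4.\tag{11}$$
For $K<L$, this case always occurs with $\epsilon=\tau/K$. For $K\ge L$ and $J=o(N)$, it eventually cannot occur at the joint MLE, because $\ell_K\ge\ell^0$ and $\Delta\to\infty$.

**Step 3.** Fix a class with parameter $\theta$, and fix $\eta\in(0,1)$. Define
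$$g_u=\log\{P_{(1-\eta)u+\eta\theta}/P_\theta\}.$$
By concavity of the logarithm, applied to each item, the mean of $g_u$ under any law with mean vector $u$ is at least $(1-\eta)D_J(u\|\theta)$.

Each item contributes to $e^{g_u}$ a factor $y\ge\eta$ with mean one under $P_\theta$. Both $(\log y)^2$ and $y-1-\log y$ are at most $C_\eta(\sqrt y-1)^2$. Therefore
$$Eg_u^2\le C_\eta\{D_J(u\|\theta)+D_J(u\|\theta)^2\}.\tag{12}$$

The functions $g_u$ are affine in $X$. Expanding in the constant and the standardized items shows that the affine functions of $L^2$ norm at most $B$ have Rademacher complexity at most $B\sqrt{(J+1)/n_l}$. Now use $\max(g,g')=(g+g'+|g-g'|)/2$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), as Biau et al. (2008) do for $k$-means. When $J=o(N)$, sample means converge to expectations uniformly over maxima of a fixed number of such functions.

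**Step 4 (Theorem 3).** Take $\epsilon<\tau/(2K)$. Let $k_l$ be the number of large cells of the joint MLE in class $l$. Then $k_l\ge1$, and $\sum_lk_l\le K$ by Step 2. Let $\bar g_l$ be the maximum of $g_u$ over the means $u$ of these cells. Expectations below refer to a new observation from class $l$.

By (10), these means satisfy $D_J(u\|\boldsymbol\theta_l)\le C/\epsilon$, so Step 3 applies. The largest cell satisfies $D_J\le C$. By (12), the negative part of $\bar g_l$ therefore has second moment at most $C_\eta$, independently of $\epsilon$. For $Q>0$,
$$\begin{aligned}(1-\eta)\sum_{k:\,A_{kl}\text{ large}}|A_{kl}|\,D_J(\hat\theta_{A_{kl}}\|\boldsymbol\theta_l)&\le\sum_{i\in C_l}\max\{\bar g_l(\mathbf R_i),-Q\}+QK\epsilon N\\&\le n_l(E\bar g_l+C_\eta/Q)+QK\epsilon N+o_P(N).\end{aligned}$$
Each remaining cell contributes at most $2NH(\epsilon/\tau)+o(N)$ to $U_1$.

Choose $\eta$ small, then $Q$ large, then $\epsilon$ small. By a diagonal argument, we may let them tend slowly to their limits. With (1), this gives
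$$\ell_K-\ell^0\le\sum_ln_lE\bar g_l+o_P(N),\qquad E\bar g_l\le\Gamma_{k_l}(\boldsymbol\theta_l).\tag{13}$$

For the lower bound, take any allocation $(k_l)$ and an optimal split $f$ of each class. Fit the vectors $(1-\eta)\theta_i^f+\eta\boldsymbol\theta_l$, and assign each member of $C_l$ to the best of them. The gain per subject is $g=\max_ig_{\theta_i^f}$, whose mean is at least $(1-\eta)\Gamma_{k_l}$.

The second moment of $g$ is bounded. Indeed, $Ee^g\le K$ controls its positive part. The most probable cell has $D_J\le\log K$, so (12) controls its negative part. Chebyshev's inequality, followed by $\eta\to0$, now matches (13). The case $K=L$ gives $\ell_L-\ell^0=o_P(N)$, and Theorem 3 follows.

**Step 5 (Theorem 4).** Let $K=L+1$. All limits in this step are in probability. Since $\Gamma_1=0$, comparison of (13) with Theorem 3 shows that exactly one class $l$ has two large cells. That class maximizes $n_l\Gamma_2(\boldsymbol\theta_l)$ up to $o_P(N)$, and $E\bar g_l\ge\Gamma_2(\boldsymbol\theta_l)-o_P(1)$.

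Write $\theta=\boldsymbol\theta_l$, recoded as in Appendix 1. Call the two cells $A^0$ and $A^1$, and put $u_i=(1-\eta)\hat\theta_{A^i}+\eta\theta$. Let $f$ select the larger of $P_{u_0}$ and $P_{u_1}$. By (1), $G(f)\ge\Gamma_2-o_P(1)$. Since $G(f)\le H(a)$, the mean $a=Ef$ stays away from $0$ and $1$, and (1) also gives $h(\theta_i^f,u_i)\to0$.

Take $S$ from Lemma 3, relabeling the cells if necessary, and put $t(u)=\sum_{j\in S}u_j$. Since $|\sqrt{t(u)}-\sqrt{t(v)}|\le h(u,v)$ and $\eta\to0$,
$$t(\hat\theta_{A^0})\to0,\qquad t(\hat\theta_{A^1})=t(\theta)/a+o_P(1).$$
By (10), $t(\hat\theta_{C_l})=t(\theta)+o_P(1)$, and each small cell $A$ has $|A|\,t(\hat\theta_A)=o_P(N)$. Adding over the cells gives $|A^1|=an_l+o_P(N)$, and hence $|A^0|=\bar an_l+o_P(N)$.

At most $|A^0|\,t(\hat\theta_{A^0})=o_P(N)$ members of $A^0$ have $f_S=1$. By Hoeffding's inequality and a union bound over the $2^J$ sets $S$, the number of members of $C_l$ with $f_S=0$ is also $\bar an_l+o_P(N)$. So $A^0$ and $\{i\in C_l:f_S(\mathbf R_i)=0\}$ differ by $o_P(N)$ subjects, which proves Theorem 4.

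**Step 6 (Theorem 5 and Corollary 1).** For $K<L$, inequality (11) gives $\ell_L-\ell_K\ge c'N\Delta$ eventually, for some $c'>0$. This exceeds the difference in penalties, for the GIC and for its corrected version.

For $K>L$, pass to a subsequence along which $J/N$ is bounded away from zero or tends to zero. In the first case,
$$\ell_K-\ell_L\le C(N+J)=o(Ja_N).$$
In the second case, Theorems 1 and 3 give
$$2(\ell_K-\ell_L)\le(K-L)\Pi_N+o_P(N).$$
This proves part (a). It also proves consistency of the corrected criterion, because $\Pi_N\le2N\log2$.

Under the condition of part (b), $J/N\to0$. By Theorem 3 and the definition of $\Gamma^*$, the last display is an equality for $K=L+1$ or for $K=L+2$. That candidate beats $L$, which proves part (b).

Finally, take $L=1$, all $\theta_j=1/2$ and $Ja_N=o(N)$. Then $\ell_2-\ell_1=N\log2+o_P(N)$, so the corrected criterion overfits for every $c<\log2$. ∎
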